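# What the level spacing of a two-mode effective Hamiltonian says about the spectrum of the cavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective Hamiltonian of a chaotic cavity coupled to two modes is a $2\times2$ Lorentzian matrix, whose level spacing distribution was found by Abbout and Mei. We study the converse. The levels of the cavity form an arbitrary stationary simple point process of finite density, and the couplings are independent Gaussians ($\beta=1,2,4$). If the effective spacing has the Lorentzian distribution, then the number variance is $O((\log L)^2(\log\log L)^4)$ and the spectrum is number rigid. The levels nevertheless need not follow Wigner–Dyson statistics. Among continuous statistics that are integrable in the Wigner–Dyson case, the distribution fixes only one pair statistic, the sum of inverse squared distances (none for $\beta=1$), and only one nearest-neighbour statistic, the mean. For every finite number of modes, some ergodic spectrum other than the Wigner–Dyson one has an exactly Lorentzian effective Hamiltonian.

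---

The distribution of the spacings between levels is the usual test of chaos in a closed cavity [1]. A scattering experiment with two modes at a given energy $E$ does not see these levels. It sees the $2\times2$ effective Hamiltonian

$$
\tilde{\mathcal H}(E)=\sum_j\frac{\xi_j\xi_j^\dagger}{E-E_j},\tag{1}
$$

where the vector $\xi_j$ couples the level $E_j$ to the modes. Since Lorentzian ensembles are stable under inversion and under taking submatrices [2], a Lorentzian cavity has a Lorentzian effective Hamiltonian. Abbout and Mei [3] computed the distribution of the distance $s$ between its two eigenvalues. At unit width,

$$
\mathcal P(s)=C_\beta\, s^\beta\,{}_2F_1\!\left(\beta+\tfrac32,\tfrac{\beta+2}{2};\tfrac{\beta+3}{2};-\tfrac{s^2}{4}\right).\tag{2}
$$

We ask whether this spacing is still a test of chaos. If Eq. (2) is observed, what follows for the levels $E_j$?

The direct problem has been studied in detail. Fyodorov, Khoruzhenko and Nock obtained the Lorentzian law for a broad class of unitary ensembles [4], and Fyodorov and Nock found the law of an off-diagonal entry for the orthogonal Gaussian ensemble [5]. For the converse, the two extreme cases are understood. One mode cannot detect chaos: Aizenman and Warzel showed that the same Cauchy law arises for Poissonian, equally spaced and Wigner–Dyson levels [6]. The laws for all numbers of modes together determine the level statistics, by the uniqueness of the ergodic decomposition of infinite invariant matrices [7]. The recent characterizations of Wigner–Dyson statistics by loop equations [8] or by Gibbs equations [9,10] also impose a whole hierarchy of conditions. Here we are given only the law of one scalar at one energy.

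Throughout, a *spectrum* is a stationary simple point process $\{E_j\}$ on $\mathbb R$ with finite mean density $\rho$. The $\xi_j$ are independent of each other and of the levels. Their entries are independent standard real, complex or quaternion Gaussians of unit mean square, for $\beta=1,2,4$. We write $\mathcal N(L)$ for the number of levels in $[0,L]$. The Wigner–Dyson spectrum $\mathrm{Sine}_\beta$ is normalized to $\rho=1/\pi$.

Let $\mathbb E^0$ be the Palm expectation, with a level $E_0=0$ and the levels in increasing order. For a continuous function $h$ on $(0,\infty)$ we put

$$
\langle h\rangle=\mathbb E^0\sum_{j\ne0}h(|E_j|),\qquad \langle h\rangle_{\rm nn}=\mathbb E^0\,h(E_1).
$$

Such a statistic is *admissible* if it converges absolutely for $\mathrm{Sine}_\beta$. It is *fixed* if it has the same value for all spectra that give Eq. (2). We prove three results.

- **Result 1.** If a spectrum gives Eq. (2), then $\rho=1/\pi$ and
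$$\operatorname{Var}\mathcal N(L)\le C(\log L)^2(\log\log L)^4\qquad(L\ge16),$$
where $C$ depends only on $\beta$. The spectrum is also number rigid [11]: the levels outside a bounded interval determine almost surely how many lie inside.

- **Result 2.** An admissible statistic $\langle h\rangle$ is fixed if and only if $h$ is a multiple of $r^{-2}$. The value of $\langle r^{-2}\rangle$ is $2/3$ for $\beta=2$ and $4/9$ for $\beta=4$. For $\beta=1$ it is infinite, so only $h=0$ remains. An admissible statistic $\langle h\rangle_{\rm nn}$ is fixed if and only if $h$ is affine. In all other cases the counterexample can be chosen ergodic.

- **Result 3.** For every number $M\ge2$ of modes, some ergodic spectrum other than $\mathrm{Sine}_\beta$ makes the $M\times M$ matrix (1) exactly Lorentzian, with center $0$ and width $1$. For $\beta=2$, if an admissible $\langle h\rangle$ has the same value for all spectra with this Lorentzian law, then $h$ is a multiple of $r^{-2}$. For $\beta=4$, such an $h$ is a combination of $r^{-2}$ and $r^{-4}$.

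Number rigidity was known for $\mathrm{Sine}_\beta$ itself [12,13]. Result 1 assumes no matrix model or Gibbs structure for the levels.

## Level spacing distribution for an arbitrary spectrum

By stationarity we take $E=0$. The spacing is the length of the vector

$$
\mathbf s=(\tilde{\mathcal H}_{11}-\tilde{\mathcal H}_{22},\,2\tilde{\mathcal H}_{12})\in\mathbb R^{\beta+1}.
$$

Given the levels, $\mathbf s$ is a series of independent centered terms with variances $O(E_j^{-2})$. It therefore converges almost surely for every spectrum, even if the trace of (1) does not. Invariance under conjugation makes $\mathbf s$ isotropic, so the law of $s$ and the law of one component determine each other. Averaging over the couplings gives

$$
\phi(t):=\mathbb E\,e^{\frac{i\beta t}2(\tilde{\mathcal H}_{11}-\tilde{\mathcal H}_{22})}
=\mathbb E\prod_j g_t(E_j),\qquad g_t(y)=\Big(1+\frac{t^2}{y^2}\Big)^{-\beta/2}.\tag{3}
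$$

This is the ratio of characteristic polynomials that appears, for $\beta=1$, in [5].

Let $\phi_{\rm L}$ be the function that corresponds to Eq. (2). By Euler's integral, the density of $\mathbf s$ is then proportional to

$$
\int_0^1u^{\beta/2}(1-u)^{-1/2}(1+us^2/4)^{-\beta-3/2}\,du .
$$

We integrate out $\beta$ components and take the Fourier transform in the remaining one:

$$
\phi_{\rm L}(t)=\frac1\pi\int_0^1\frac{\kappa(\beta t/\sqrt u)\,du}{\sqrt{u(1-u)}},\qquad \kappa(\omega)\propto\omega^{\beta/2+1}K_{\beta/2+1}(\omega),\quad\kappa(0)=1 .
$$

Since $\kappa$ decreases,

$$
\phi_{\rm L}(t)\le\kappa(\beta t)\le C(1+t)^{(\beta+1)/2}e^{-\beta t}\qquad(t\ge0).\tag{4}
$$

In the unitary and symplectic cases $\mathcal P$ is rational [3], and the transform is elementary:

$$
\phi_{\rm L}(t)=(1+t)e^{-2t}\quad(\beta=2),\qquad \phi_{\rm L}(t)=\left(1+\tfrac52t+2t^2\right)e^{-4t}\quad(\beta=4).\tag{5}
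$$

We also recall why $\mathrm{Sine}_\beta$ gives the Lorentzian law for any number $M$ of modes. The whole matrix (1) is understood as the limit in probability of the sum over $|E_j|\le R$.

Let $\mathcal H$ be a standard $N\times N$ Lorentzian matrix and $\Xi$ an independent $N\times M$ Gaussian matrix. The two stability properties [2], together with $\Xi^\dagger\Xi/N\to1$, show that $-\Xi^\dagger(N\mathcal H)^{-1}\Xi$ tends in law to the standard $M\times M$ Lorentzian matrix. This matrix has the form (1) with $E_j=N\tan(\theta_j/2)$, where the $\theta_j$ follow the circular ensemble. These levels converge to $\mathrm{Sine}_\beta$.

The terms with $|E_j|>R$ are negligible uniformly in $N$. Their centered part has variance $O(1/R)$. The sum $\sum_{|E_j|>R}1/E_j$ has mean zero and variance $O(R^{-2}\log R)$, by summation by parts and the logarithmic number variance of the circular ensembles [1]. In particular, $\mathrm{Sine}_\beta$ gives Eq. (2).

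## The tail of the distribution

Large spacings correspond to small $t$. Ties between the $|E_j|$ have probability zero, so we may use the telescoping identity

$$
1-\prod_jg_t(E_j)=\sum_j\big(1-g_t(E_j)\big)\prod_{|E_k|>|E_j|}g_t(E_k).
$$

Put $\gamma=\int(1-g_1)$. Campbell's formula [14], with $E_j=tw$, gives

$$
\phi(t)=1-\rho\gamma t+\rho t\int\big(1-g_1(w)\big)\,\mathbb E^0Q_t(w)\,dw,
$$

where

$$
Q_t(w)=1-\prod_{k:\,|E_k+tw|>|tw|}g_t(E_k+tw).
$$

Every factor has $|E_k+tw|\ge|E_k|/2$. With $\Sigma=\sum_{k\ne0}E_k^{-2}$, which is almost surely finite, we thus have

$$
0\le Q_t\le\min(1,2\beta t^2\Sigma),\qquad Q_t/t^2\to\beta\Sigma/2\quad(t\to0).
$$

Dominated convergence, and Fatou's lemma when $\mathbb E^0\Sigma=\infty$, now give

$$
\phi'(0^+)=-\rho\gamma,\qquad \lim_{t\to0^+}\frac{\phi(t)-1+\rho\gamma t}{t^3}=\frac\beta2\,\rho\gamma\,\langle r^{-2}\rangle.\tag{6}
$$

Every spectrum that gives Eq. (2) therefore has the same $\rho$ and the same $\langle r^{-2}\rangle$ as $\mathrm{Sine}_\beta$. Expanding Eq. (5) gives the values $2/3$ and $4/9$. For $\beta=1$ the value is infinite because the level repulsion of $\mathrm{Sine}_1$ is linear. The spectrum is almost surely nonempty, since $\phi_{\rm L}(\infty)=0$, so $\langle r\rangle_{\rm nn}=1/\rho=\pi$.

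This proves the "if" statements of Result 2.

## Number variance and rigidity

We now turn to large $t$. In this section we use only

$$
\rho=1/\pi,\qquad \phi(t)\le C_1(1+t)^ae^{-\beta t},\tag{7}
$$

which follows from Eqs. (4) and (6). Constants depend only on $\beta$, $C_1$ and $a$.

Let $p_t(y)=t/[\pi(t^2+y^2)]$ and let $P_t$ denote convolution with $p_t$. We shall use that $tp_t(y)$ increases with $t$ and that $|p_t'|\le p_t/t$. Define the stationary field

$$
X_t(x)=t-\sum_jk_t(x-E_j),\qquad k_t(y)=\tfrac12\log\Big(1+\frac{t^2}{y^2}\Big)=\pi\int_0^tp_r(y)\,dr .
$$

Equations (3) and (7), and the semigroup property of $P_t$, give

$$
\mathbb EX_t=0,\qquad \mathbb E\,e^{\beta X_t}\le C_1(1+t)^a,\qquad X_{2t}=X_t+P_tX_t.\tag{8}
$$

The exponential bound is one-sided. It penalizes a lack of levels but not a cluster of levels. To control clusters, we show that an excess at one scale must persist at larger scales.

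### Persistence of an excess

Let $f\ge0$ be a stationary field with finite mean, and let $u>0$. We claim that

$$
\mathbb E\,(tP_tf-u)_+\le\tfrac12\,\mathbb E\,(2tP_{2t}f-u)_+ .\tag{9}
$$

First take a deterministic, nonzero, integrable $f\ge0$ of compact support. The function $m(z)=\pi^{-1}\int f(y)\,dy/(y-z)$ maps the upper half-plane into itself, and $\operatorname{Im}m(x+it)=P_tf(x)$. Put

$$
J(t)=\int(P_tf-u/t)_+\,dx .
$$

By analyticity, $\{P_tf>u/t\}$ is a finite union of bounded intervals $(x_1,x_2)$. The Cauchy–Riemann equations give

$$
J'(t)=\sum_{(x_1,x_2)}\Big[\operatorname{Re}m(x_2+it)-\operatorname{Re}m(x_1+it)+\frac{u}{t^2}(x_2-x_1)\Big].
$$

At both endpoints $\operatorname{Im}m=u/t$. The Schwarz–Pick inequality

$$
\frac{|m(z)-m(z')|^2}{\operatorname{Im}m(z)\operatorname{Im}m(z')}\le\frac{|z-z'|^2}{\operatorname{Im}z\,\operatorname{Im}z'}
$$

then shows that each bracket is nonnegative. Hence $J(t)\le J(2t)$.

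For stationary $f$, apply this to $f1_{[-R,R]}$, take expectations and divide by $2R$. The mean $L^1$ distance between $P_t(f1_{[-R,R]})$ and $1_{[-R,R]}P_tf$ is $o(R)$. Letting $R\to\infty$ gives Eq. (9).

### A two-sided bound

Fix $t\ge1$ and an integer $\ell\ge1$. Put $B=C_0(\ell+\log t)$ with $C_0\ge1$ large. Write $X^\pm$ for positive and negative parts. By Eq. (8), for $t\le r\le2^\ell t$,

$$
\mathbb E(X_r-B)_+\le2^{-\ell},\qquad \mathbb EX_r^-=\mathbb EX_r^+\le2B .
$$

Define

$$
W_r=\ell P_{\ell r}X_r^-,\qquad Z_r=\ell(P_{2\ell r}+P_{2\ell r+r})X_r^+,\qquad q=\frac{4\ell+2}{4\ell+1}.
$$

The last identity in Eq. (8) implies $(1+P_r)X_r^-\le X_{2r}^-+(1+P_r)X_r^+$. We apply $\ell P_{2\ell r}$ and use $p_{2\ell r+r}\ge\frac{2\ell}{2\ell+1}p_{2\ell r}$. This gives

$$
2\ell P_{2\ell r}X_r^-\le q\,(W_{2r}+Z_r).
$$

Jensen's inequality gives $\mathbb E(Z_r-2\ell B)_+\le2\ell\,2^{-\ell}$. Using Eq. (9) with $f=X_r^-/r$ at scale $\ell r$, we obtain, for $u\ge0$,

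$$
\mathbb E\big(W_r-q(u+2\ell B)\big)_+\le\frac q2\Big[\mathbb E(W_{2r}-u)_++2\ell\,2^{-\ell}\Big].
$$

We iterate this $\ell$ times, starting from $u=0$ and $\mathbb EW_{2^\ell t}\le2\ell B$. Since $q^\ell<2$ and $q\le6/5$, the outcome is

$$
\mathbb E(W_t-4\ell^2B)_+\le7\ell B\,2^{-\ell}.
$$

Moreover $P_tX_t^-\le W_t$ and $\mathbb E(P_tX_t^+-B)_+\le2^{-\ell}$. By Markov's inequality, the field $A_t=P_t|X_t|$ therefore satisfies

$$
\mathbb P\big(A_t>7C_0\,\ell^2(\ell+\log t)\big)\le8\cdot2^{-\ell}.\tag{10}
$$

### The number variance

Equation (10) shows that $A_1\in L^2$. Since $A_1(0)\ge\sum_j(k_2-k_1)(E_j)-1\ge c\,\mathcal N(1)-1$, also $\mathcal N(1)\in L^2$. Averaging over a shift in $[0,1]$ and using Minkowski's inequality, we get

$$
\Big\|\sum_jf(E_j)\Big\|_{L^2(\mathbb P)}\le C\sum_{i\in\mathbb Z}\|f\|_{L^2[i,i+1]}.\tag{11}
$$

In particular $\mathbb EX_1^2\le C$.

Now let $t=2^n$ with $n\ge2$, and put $A^*=\max_{0\le i\le n}A_{2^i}$. A union bound in Eq. (10) gives

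$$
\mathbb E(A^*)^2\le Cn^2\log^4n .
$$

To pass from $A^*$ to $X_t$, we use the local Fefferman–Stein inequality [15]. For an integrable function $F$ on an interval $I$,

$$
\int_IF^2\le C\int_I(F^\#)^2+\frac C{|I|}\Big(\int_I|F|\Big)^2 .
$$

Here $F^\#(x)$ is the supremum of $|I'|^{-1}\int_{I'}|F-F_{I'}|$ over the intervals $I'\subset I$ containing $x$, and $F_{I'}$ is the mean of $F$ on $I'$.

Take $F=X_t$ and $I=[0,t]$. Given $I'\ni x$, let $r$ be the smallest of $1,2,4,\dots,t$ with $r\ge|I'|$. By Eq. (8),

$$
X_t=X_r+\sum_{r'=r,2r,\dots,t/2}P_{r'}X_{r'}.\tag{12}
$$

The derivative of $P_{r'}X_{r'}$ is bounded by $A_{r'}/r'$, and $A_{r'}\le eA_{r'}(x)$ on $I'$. The sum thus oscillates by at most $2eA^*(x)$ on $I'$.

If $r>1$, then $|I'|>r/2$, and the mean of $|X_r|$ on $I'$ is at most $4\pi A_r(x)$. This also covers $I'=I$. If $r=1$, the mean is at most the Hardy–Littlewood maximal function of $X_11_I$ at $x$. Taking expectations and using the $L^2$ maximal inequality, we conclude that

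$$
\mathbb EX_t^2\le C\,\mathbb E(A^*)^2+C\,\mathbb EX_1^2\le Cn^2\log^4n .
$$

Finally, $\operatorname{Var}\sum_jf(E_j)=\int|\hat f|^2d\Gamma$, where $\Gamma$ is the positive Bartlett spectral measure [14]. By Eq. (11), this formula extends from test functions to $k_t$ and $1_{[0,L]}$. For $L\le t$,

$$
|\hat 1_{[0,L]}(\omega)|\le\min(L,2/|\omega|)\le C\pi\,\frac{1-e^{-t|\omega|}}{|\omega|}=C\hat k_t(\omega).
$$

Choosing $t=2^n\in[L,2L)$ gives

$$
\operatorname{Var}\mathcal N(L)\le C(\log L)^2(\log\log L)^4.\tag{13}
$$

The exponent $2$ cannot be lowered if only Eq. (7) is used. To see this, let $R>1$ and take for levels the solutions of $\Theta(y)\in\pi\mathbb Z$, where

$$
\Theta(y)=y+\vartheta_1+\log R\,\sin(y/R+\vartheta_2)
$$

and the two phases are independent and uniform. Comparing $\sum_jk_t(E_j)$ with $\pi^{-1}\int k_t\Theta'$ gives

$$
X_t\le C\log(2+t)+(1-e^{-t/R})\log R\le C'\log(2+t).
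$$

Thus Eq. (7) holds uniformly in $R$, while $\mathcal N(\pi R)=R-\frac2\pi\log R\,\sin\vartheta_2+O(1)$.

### Number rigidity

By Eq. (8), $\mathbb E|X_t|\le C\log(2+t)$. Komlós's theorem [16] states that every sequence bounded in $L^1$ has a subsequence whose Cesàro means converge almost surely to an integrable limit. Apply it to $X_t(0)/\log t$ with $t=2^n$, and call the limit $Y$.

Equation (12) with $r=1$ gives

$$
\mathbb E|X_t(x)-X_t(0)|\le2\,\mathbb E|X_1|+|x|\sum_{i\ge0}2^{-i}\,\mathbb E|X_{2^i}|,
$$

which is bounded in $t$. Hence $Y$ is invariant under translations. An invariant variable is, up to null sets, a function of the levels outside any bounded interval $I$. Indeed, a bounded function of it can be approximated in $L^1$ by local functions, and these can be translated away from $I$.

Each level in $I$ has $k_t(E_j)/\log t\to1$. The number of levels in $I$ is therefore

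$$
-Y+\lim\frac1{\log t}\Big(t-\sum_{E_j\notin I}k_t(E_j)\Big),
$$

where the limit is taken in the Cesàro sense along the subsequence. This depends only on the levels outside $I$, which completes the proof of Result 1.

## Moving five levels at fixed distribution

We next look for changes of the spectrum that Eq. (3) cannot see. Let $\mathcal W_n=\{y_1<\dots<y_n\}$ and put

$$
\omega_j=\prod_{k\ne j}(y_j-y_k)^{-1}.
$$

The divided difference $\sum_j\omega_jF(y_j)$ vanishes when $F$ is a polynomial of degree at most $n-2$.

Take $n=5$, $x\in\mathbb R$, $t>0$ and $G=\prod_{j=1}^5g_t(y_j-x)$. Then

$$
\partial_jG=\frac{\beta G}{v_j},\qquad v_j=v(y_j),\qquad v(y)=(y-x)+\frac{(y-x)^3}{t^2}.
$$

We need a relation between the $v_j$ that involves neither $x$ nor $t$. Put

$$
c_{jk}=\omega_j\omega_k(y_j-y_k)^6,\qquad \Omega(y)=\prod_j(y-y_j).
$$

The roots $\zeta$ of $v$ are $x$ and $x\pm it$, and $v'$ equals $1,-2,-2$ there. For a polynomial $F$ of degree at most $6$, and $x$ different from the $y_j$, the residue theorem gives

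$$
\sum_j\frac{\omega_jF(y_j)}{v_j}=-\sum_\zeta\frac{F(\zeta)}{v'(\zeta)\Omega(\zeta)}.
$$

We use this in both variables of $(y-y')^6$ and multiply by $\prod_iv_i=-t^{-10}\prod_\zeta\Omega(\zeta)$. The result is

$$
\sum_{j<k}c_{jk}\prod_{i\ne j,k}v_i=t^{-4}\Big[16\,\Omega(x)-\tfrac12\Omega(x+it)-\tfrac12\Omega(x-it)\Big].\tag{14}
$$

The right-hand side equals $\mathcal L_\Omega(10v-5vv')$, where, for polynomials $F$ of degree at most $5$,

$$
\mathcal L_\Omega(F)=\frac1{120}\sum_{l=0}^5(-1)^l\,\Omega^{(5-l)}(0)\,F^{(l)}(0).
$$

Both expressions are linear in $\Omega$, so it is enough to check this for $\Omega=(y-w)^5$. Then $\mathcal L_\Omega(F)=F(w)$, and with $b=w-x$ both expressions equal $5b-10b^3/t^2-15b^5/t^4$.

By Lagrange interpolation, $\mathcal L_\Omega(10v-5vv')$ is a linear form plus a quadratic form in the $v_j$. Its coefficients are smooth on $\mathcal W_5$ and independent of $x$ and $t$. The squares $v_j^2$ can be eliminated with $\sum_k\omega_kv_k=0$.

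We now multiply Eq. (14) by $\beta^2G/(v_1\cdots v_5)$. This gives $DG=0$ almost everywhere, for every $x$ and $t$, with a single operator

$$
D=\sum_{j<k}c_{jk}\,\partial_j\partial_k+\sum_{|S|=3,4}b_S(y)\prod_{j\in S}\partial_j.\tag{15}
$$

For a real $\chi\in C_c^\infty(\mathcal W_5)$, let $\sigma=D^*\chi$, where $D^*$ is the formal adjoint. The function $g_t$ is Lipschitz, and each term of $D$ differentiates each variable at most once. We may therefore integrate by parts:

$$
\int\sigma(y)\prod_{j=1}^5g_t(y_j-x)\,dy=0\qquad\text{for all }x,t.\tag{16}
$$

The operator $D$ also annihilates every function of a single $y_j$. All one-variable marginals of $\sigma$ therefore vanish.

## Spectra with the same level spacing distribution

### Independent windows

We now insert such a change throughout $\mathrm{Sine}_\beta$. The construction applies to any real $\sigma\in C_c^\infty(\mathcal W_n)$ with zero integral. After a translation, its support lies in a compact set $\mathcal K\subset\mathcal W_n\cap(0,L_0)^n$ of positive volume.

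We use the Gibbs property proved by Dereudre, Hardy, Leblé and Maïda ([13], Theorem 1.1 and Corollary 1.3). Every number of levels in a bounded interval has positive probability. Given this number and the outside levels $E_k$, the inside levels have a density proportional to

$$
\prod_{a<b}|y_a-y_b|^\beta\ \prod_a\lim_{R\to\infty}\prod_{|E_k|\le R}|1-y_a/E_k|^\beta .\tag{17}
$$

Cut the line into windows of length $L_0$, with an independent uniform origin. Call window $i$ *eligible* if it contains exactly $n$ levels and their positions $\eta_i$, measured from its left end, lie in $\mathcal K$. This has positive probability. Condition on the origin, on the set of eligible windows and on the levels in all other windows.

Fix $\eta^0\in\mathcal K$. By Eq. (17), the density of $\eta_i$ given the other $\eta_k$ is proportional to

$$
w_i(\eta_i)\exp\sum_{k\ne i}V_{ik}(\eta_i,\eta_k),
$$

where the sum runs over eligible windows. Here $w_i$ is the weight (17) computed with $\eta^0$ in every other eligible window. It is positive and continuous on $\mathcal K$, and it does not depend on the other $\eta_k$. With $z=(i-k)L_0$, the interaction is

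$$
V_{ik}(\eta,\eta')=\beta\sum_{a,b}\log\frac{|z+\eta_a-\eta_b'|\,|z+\eta_a^0-\eta_b^0|}{|z+\eta_a-\eta_b^0|\,|z+\eta_a^0-\eta_b'|}.
$$

It is symmetric under exchange of the two windows. Being a second difference of the logarithm, it satisfies $|V_{ik}|\le J_{ik}:=C/(i-k)^2$.

We remove this summable interaction with auxiliary bonds, in the manner of Edwards and Sokal [17]. Given all the levels, make the following choices independently.

- Join two eligible windows by a bond with probability $1-e^{-J_{ik}-V_{ik}}$.
- Tag an eligible window with probability $\min_{\mathcal K}w_i/w_i(\eta_i)$.

Call a window *free* if it is tagged and has no bond. This has positive probability, since $\sum_kJ_{ik}<\infty$. Condition further on all tags, all bonds and all $\eta_k$ with $k\ne i$. If window $i$ is free, the density of $\eta_i$ is proportional to

$$
w_i\,e^{\sum_kV_{ik}}\cdot\frac{\min w_i}{w_i}\cdot e^{-\sum_k(J_{ik}+V_{ik})},
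$$

which is constant. Given everything else, the configurations in the free windows are thus independent and uniform on $\mathcal K$.

We redraw them independently with the density $|\mathcal K|^{-1}+\varepsilon\sigma$ on $\mathcal K$, for a small $\varepsilon>0$. Call the resulting spectrum $\mathrm{Sine}_\beta[\sigma]$.

This spectrum is ergodic. It is a translation-covariant function of $\mathrm{Sine}_\beta$ and of an independent, randomly shifted lattice carrying independent labels. The process $\mathrm{Sine}_\beta$ has a trivial tail ([10], Remark 1.5) and is therefore mixing. The labelled lattice is ergodic, so the pair is ergodic, and so is any factor of it.

### The statistics that are fixed

Take $\sigma=D^*\chi$. The conditional expectation of the product in Eq. (3) factorizes over the free windows. By Eq. (16), no factor changes. Hence **the spectrum $\mathrm{Sine}_\beta[\sigma]$ gives exactly the distribution (2)**.

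The one-variable marginals of $\sigma$ vanish, so pairs of levels in different windows contribute to $\langle h\rangle$ and $\langle h\rangle_{\rm nn}$ as before. Up to positive factors, these two statistics change by

$$
\int\sigma\sum_{j<k}h(y_k-y_j)\,dy\qquad\text{and}\qquad\int\sigma\sum_jh(y_{j+1}-y_j)\,dy .
$$

If a statistic is fixed, its change vanishes for every $\chi$. Only the first sum in Eq. (15) acts on functions of two variables. With $F=r^6h''$ and $n=5$, we obtain respectively

$$
\sum_{j<k}\omega_j\omega_kF(y_k-y_j)=0,\tag{18}
$$

$$
\sum_j\omega_j\omega_{j+1}F(y_{j+1}-y_j)=0,\tag{19}
$$

in the sense of distributions on $\mathcal W_n$.

Both equations are invariant under dilations. We may therefore smooth $F$ by averaging over dilations. The solution spaces found below are finite-dimensional, so the smoothing can be removed afterwards.

In Eq. (19), take equally spaced points. All the products $\omega_j\omega_{j+1}$ are negative, so $F=0$ and $h$ is affine.

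We solve Eq. (18) for any $n\ge3$. After multiplication by $\prod_{k\ge2}(y_1-y_k)$, the terms with $j\ge2$ form a polynomial in $y_1$ of degree at most $n-3$. The terms with $j=1$ form the divided difference of $F(y-y_1)/(y-y_1)$ at $y=y_2,\dots,y_n$. Differentiate $n-2$ times in $y_1$ and let $y_2,\dots,y_n$ merge. This gives $(F/r)^{(2n-4)}=0$, so $F$ is a combination of $r,r^2,\dots,r^{2n-4}$.

By homogeneity, each power present in $F$ solves Eq. (18) on its own. An odd power $r^l$ cannot do so. Indeed, the Fourier transform of $|r|^l$ and the vanishing moments of the $\omega_j$ give

$$
\sum_{j,k}\omega_j\omega_k|y_j-y_k|^l=c_l\int\Big|\sum_j\omega_je^{i\lambda y_j}\Big|^2\frac{d\lambda}{\lambda^{l+1}},\qquad c_l\ne0 .
$$

Thus every solution of Eq. (18) satisfies

$$
F\in\operatorname{span}(r^2,r^4,\dots,r^{2n-4}).\tag{20}
$$

For $n=5$ and $F=r^6h''$, the function $h$ is then a combination of $r^{-2}$, $\log r$, $1$, $r$ and $r^2$. The pair correlation of $\mathrm{Sine}_\beta$ tends to a positive constant [1], so an admissible $h$ is integrable at infinity. Only $r^{-2}$ remains, and Result 2 is proved.

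## $M\times M$ effective Hamiltonian

For $M$ modes, invariance under conjugation reduces the characteristic function of (1) to diagonal arguments. Equation (3) is then replaced by the mean of $\prod_jg(E_j)$, where

$$
g(y)=\prod_{a=1}^M\Big(1+\frac{it_a}{y-x}\Big)^{-\beta/2},\qquad t_a\in\mathbb R,
$$

and $x$ is the energy. In $\mathrm{Sine}_\beta[\sigma]$ each level moves by at most $L_0$, so the symmetric sum (1) still converges. It may be cut at the nearest window edges, at a cost $O(1/R)$ in $L^1$. The Lorentzian law is therefore preserved whenever $\int\sigma\prod_jg(y_j)\,dy=0$ for all $x$ and $t_a$.

### The three symmetry classes

The ratio $g'/g$ is a polynomial of degree at most $M-1$ divided by a polynomial of degree $M+1$. On $n=2M+2$ points, the $n$ columns

$$
y_j^l\,\frac{g'(y_j)}{g(y_j)}\quad(0\le l\le M+1),\qquad y_j^l\quad(0\le l\le M-1)
$$

are thus linearly dependent. The Laplace expansion of their determinant shows that $\prod_jg(y_j)$ is annihilated almost everywhere by

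$$
D_M=\sum_{|S|=M+2}c_S(y)\prod_{j\in S}\partial_j .
$$

Each $c_S$ is, up to sign, a product of two Vandermonde determinants, and does not vanish on $\mathcal W_n$. Since $g$ is locally absolutely continuous, $\sigma=D_M^*\chi$ preserves the Lorentzian law.

It remains to see that the spectrum changes. Choose a point of $\mathcal W_n$ whose spacings are all different. Let $h$ be a smooth function of $M+1$ consecutive spacings, supported close to the first $M+1$ spacings of this point, with $\partial_1\cdots\partial_{M+2}h\ne0$ there.

The marginals of $\sigma$ in at most $M+1$ variables vanish, so groups of levels that meet several windows contribute as before. Take a nonzero $\chi\ge0$ concentrated near the chosen point. The Palm mean of $h$ then changes by a positive multiple of

$$
\int\chi\,c_{\{1,\dots,M+2\}}\,\partial_1\cdots\partial_{M+2}h\,dy\ne0 .
$$

Hence $\mathrm{Sine}_\beta[\sigma]$ differs from $\mathrm{Sine}_\beta$.

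### Unitary and symplectic cases $\beta=2,4$

Here $d=\beta M/2$ is an integer, and $g(y)=(y-x)^d/Q(y)$ with $Q$ a polynomial of degree $d$. Take $2d+2$ points and put $c_{jk}=\omega_j\omega_k(y_j-y_k)^{2d}$.

Expand $(y_j-y_k)^{2d}$ in powers of $y_j-x$ and $y_k-x$. In each term one of the two exponents, say $l$, lies between $d$ and $2d$. Then $(y-x)^l/g(y)$ is a polynomial of degree at most $2d$, and its divided difference vanishes. It follows that

$$
\sum_{j<k}c_{jk}\prod_{i\ne j,k}g(y_i)=0,\qquad\sum_kc_{jk}=0.\tag{21}
$$

For a real $\chi\in C_c^\infty(\mathcal W_{2d+2})$, define $\sigma\in C_c^\infty(\mathcal W_{2d})$ by

$$
\int\sigma\,\Phi=\int\chi(y)\sum_{j<k}c_{jk}\,\Phi\big((y_i)_{i\ne j,k}\big)\,dy .
$$

By Eq. (21), this $\sigma$ has zero integral, preserves the Lorentzian law and leaves the mean level density in a window unchanged. Pairs in different windows again contribute as before. Since the rows of $c_{jk}$ sum to zero, the change of $\langle h\rangle$ is a positive multiple of

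$$
\int\chi\sum_{j<k}c_{jk}\,h(y_k-y_j)\,dy .
$$

If this vanishes for every $\chi$, then $F=r^{2d}h$ solves Eq. (18) with $n=2d+2$. By Eq. (20), $h$ is a finite combination of even powers of $r$. Admissibility requires integrability at infinity, and integrability against $r^\beta$ at the origin. This leaves $r^{-2}$ for $\beta=2$, and $r^{-2}$ and $r^{-4}$ for $\beta=4$. Result 3 is proved.

## Conclusion

For stationary levels with independent Gaussian couplings, the Lorentzian spacing of the two-mode effective Hamiltonian forces a polylogarithmic number variance and number rigidity, although it is measured at a single energy. It does not determine the pair correlation or the nearest-neighbour distribution of the cavity, and no finite number of modes at one energy determines the level statistics.

We have not decided whether the exact law (2) forces the Wigner–Dyson order $\log L$ for the number variance. The example after Eq. (13) shows that the bound (7) alone is not enough to obtain it with a uniform constant.
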